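# The sharpest conservative prior for a simplified model

Claude

*Autonomous unpublished manuscript*

## Abstract

A simplified model that is calibrated in the usual way tends to understate its prediction error, and a change of prior is known to repair this in special cases. This paper asks whether, among all priors that make a given model conservative, there is one that reports the least uncertainty. The question is answered for every linear simplification of a linear Gaussian reference model, with no restriction on the form of the prior. A conservative prior exists if and only if the numerical range of an explicit discrepancy matrix lies in the parabolic region $\operatorname{Re}z+(\operatorname{Im}z)^2\le 1/4$. In that case a single prior reports the least variance for all linear combinations of the predictions at once. It can be taken to be Gaussian, it is obtained from a matrix continued fraction, and its reported covariance equals its true mean squared error. Three further results are derived. Existence is decided by pairs of linear combinations of the predictions, but not by single ones. If conservativeness is required for every dataset, the parabolic region shrinks to a ray. Finally, unless the problem has a data driven structure, sufficiently accurate measurements make every prior overconfident.

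## 1 Introduction

This paper concerns predictions made with a model that is known to leave out part of the system it describes. In groundwater modelling, for example, a boundary condition may be fixed at a nominal value, or a heterogeneous aquifer may be replaced by a few uniform zones. Such a model can still support a decision if the uncertainty it reports covers the error it makes.

The prior is the easiest part of a calibration to alter, since neither the simulator nor the measurement model has to change. However, its effect is not monotone. A wider prior increases the reported variance, but it also lets the parameters move further to absorb the unmodelled part of the data, and this can increase the error. With several predictions there is a further difficulty, since a prior that suits one of them may harm another. It is therefore unclear whether a safe prior exists, and whether any safe prior is best.

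### 1.1 Related Work

The bias caused by calibrating a simplified groundwater model was studied through paired models and subspace analysis in [4, 20]. Mathews and Vial [14], whose framework is used here, called a scheme *conservative* if its posterior covariance dominates its mean squared error under a reference model. They gave two constructions of a conservative prior for a suboptimal simplification. The optimally compensated scheme needs a rank condition, which typically requires as many parameters as there are data and predictions together [14, Proposition 3]. The data driven scheme needs the unmodelled complexity to reach the predictions only through the measured quantities [14, Proposition 4]. Both conditions are sufficient ones, and over constrained problems were left open [14, Section 7].

Priors have been chosen for coverage in other settings. Rough priors give conservative credible sets when the forward model is correct [12]. A fixed inflation covers unknown correlations between nuisance parameters [13], and a matching prior compensates for an estimated data covariance [15]. Loss of coverage under a prior restricted to a subspace is studied in [7], where the aim is to detect it.

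Other approaches change the likelihood. They add a discrepancy term [10, 11], optimize the noise model [16], or temper the data [8]. Goal-oriented reduction [18] designs the approximation around the predictions. In this paper the simplified model and its likelihood are given.

The tools used below are classical. The derivative of a posterior mean is a posterior covariance [6], and Gaussian integration by parts [19] gives a variance bound of the type in [3]. Extremal solutions of Riccati inequalities go back to Willems [21]. The link between a numerical range and a positive block matrix is due to Ando [2], and the related equation $X+A^*X^{-1}A=Q$ and its monotone iteration are treated in [1, 5]. Up to a reflection, the parabola is the one in the continued fraction theorem of Scott and Wall [17]. The matrix facts needed here are variants of these results and are proved directly.

### 1.2 Approach and Contributions

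A simplified model imposes linear relations between its predictions and its simulated data. Each relation ties the covariance that a posterior reports to the sensitivity of its mean, whatever the prior. The main step is to show that this reduces the search over all priors to one quadratic matrix inequality, and that the least solution of this inequality is always produced by a proper Gaussian prior. The sufficient conditions of [14] are thereby replaced by a necessary and sufficient one, which includes over constrained problems, and the best prior is identified.

Section 2 states the problem and Section 3 gives the reduction. Section 4 contains the main result, Proposition 2. Section 5 treats conservativeness for every dataset and for every level of measurement accuracy. Section 6 discusses limitations. Two examples are worked in Appendix A, and the proofs follow in Appendices B to F.

## 2 Problem Definition

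### 2.1 Reference and Simplified Models

As in [14], the reference model has parameters $x\in\mathbb R^{D_x}$, data $d\in\mathbb R^{D_d}$ and predictions $p\in\mathbb R^{D_p}$, with

$$
x\sim \mathcal N(0,\Sigma_x),\qquad d=Gx+\delta,\qquad p=Yx+\rho. \tag{1}
$$

The errors $\delta$ and $\rho$ are zero mean Gaussian, and are independent of each other and of $x$. The simplified model restricts the parameters to $x=Cv$, with $v\in\mathbb R^{D_v}$, and keeps the same error distributions. Its matrices are

$$
\tilde G=GC,\qquad \tilde Y=YC,\qquad \tilde Z=\begin{bmatrix}\tilde G\\ \tilde Y\end{bmatrix}.
$$

**Assumption 1.** The covariances of $x$ and $\delta$ are positive definite, and $\tilde Y$ has full row rank.

The data are rescaled so that $\delta$ has covariance $I$. The error $\rho$ adds the same matrix to the reported covariance and to the mean squared error, so it is set to zero. The rank assumption loses nothing. If $u^T\tilde Y=0$, every prior predicts $u^Tp=0$ with zero variance. This is overconfident unless $u^TY=0$, and in that case the combination can be dropped.

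Throughout, $\mathbb E$ denotes expectation under (1), $\succeq$ is the positive semidefinite order, and $\dagger$ denotes the pseudoinverse. The data have covariance $\Gamma$ and the optimal posterior of $p$ is $\mathcal N(K_*d,S_*)$, where

$$
\Gamma=G\Sigma_xG^T+I,\qquad K_*=Y\Sigma_xG^T\Gamma^{-1},\qquad S_*=Y\Sigma_xY^T-K_*\Gamma K_*^T. \tag{2}
$$

The mean squared error matrix of any linear predictor $Kd$ has the two forms

$$
S_*+(K-K_*)\Gamma(K-K_*)^T=(Y-KG)\Sigma_x(Y-KG)^T+KK^T. \tag{3}
$$

### 2.2 Conservative Priors

**Definition 1 (Prior).** A prior is a nonzero Borel measure $\pi$ on $\mathbb R^{D_v}$ such that

$$
\int(1+|v|^2)\,e^{-|d-\tilde Gv|^2/2}\,\pi(dv)<\infty\quad\text{for all }d.
$$

Its posterior is proportional to $e^{-|d-\tilde Gv|^2/2}\pi(dv)$. The posterior mean and covariance of $\tilde Yv$ are denoted by $\mu_\pi(d)$ and $S_\pi(d)$.

The definition asks only that the posterior exist and have second moments. It allows discrete, hierarchical and improper priors. It also allows priors induced by a nonlinear parameterization of $v$.

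**Definition 2 (Conservative, Tight and Sharpest Priors).** A prior $\pi$ is *conservative* if $\bar S_\pi=\mathbb E\,S_\pi(d)$ is finite and

$$
\bar S_\pi\succeq\mathbb E\big[(\mu_\pi(d)-p)(\mu_\pi(d)-p)^T\big]. \tag{4}
$$

It is *tight* if equality holds. A conservative prior is *sharpest* if $\bar S_\pi\preceq\bar S_{\pi'}$ for every conservative prior $\pi'$.

Condition (4) is that of [14, Definition 5]. In terms of the bias $b_\pi(d)=\mu_\pi(d)-K_*d$, it reads

$$
\bar S_\pi-S_*\succeq\mathbb E\big[b_\pi(d)b_\pi(d)^T\big]. \tag{5}
$$

Covariance matrices are only partially ordered, so a set of them need not have a least element. The question studied here is the following.

*For which simplified models is there a sharpest conservative prior, and how much uncertainty does it report?*

## 3 Relations Imposed by a Simplification

### 3.1 The Discrepancy Matrix

A *relation* of the simplified model is a pair $(u,w)\in\mathbb R^{D_p}\times\mathbb R^{D_d}$ with

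$$
u^T\tilde Y=w^T\tilde G. \tag{6}
$$

It states that a combination of the predictions equals a combination of the error free data for all $v$. The relations form a vector space of dimension $\ell=D_d+D_p-\operatorname{rank}\tilde Z$. By Assumption 1, a relation with $w=0$ also has $u=0$. A basis of relations can therefore be collected in the columns of $U\in\mathbb R^{D_p\times\ell}$ and $W\in\mathbb R^{D_d\times\ell}$ so that

$$
U^T\tilde Y=W^T\tilde G,\qquad W^T\Gamma^{-1}W=I. \tag{7}
$$

The reference model need not obey these relations. It violates them by the random vector $r=U^Tp-W^TGx$.

**Definition 3 (Discrepancy Matrix).** Let

$$
B=S_*U-K_*W,\qquad T=U^TB. \tag{8}
$$

The $\ell\times\ell$ matrix $T$ is the *discrepancy matrix* of the simplification.

Equation (2) gives $\operatorname{Cov}(p,Gx\mid d)=K_*$. Hence

$$
B=\operatorname{Cov}(p,r\mid d),\qquad T=\operatorname{Cov}(U^Tp,r\mid d).
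$$

Thus $T$ measures how the violations covary with the predictions once the data are known. It is generally not symmetric. Another basis satisfying (7) changes $T$ only by an orthogonal similarity. When $\ell=0$ the matrices $B$ and $T$ are empty, and all conditions on them are taken to hold.

### 3.2 Reduction to a Matrix Inequality

It is shown in Appendix B that every prior satisfies

$$
\frac{\partial\mu_\pi}{\partial d}\,W=S_\pi(d)\,U. \tag{9}
$$

Along a relation, a posterior can therefore report more uncertainty only by reacting more strongly to the data. To express the consequence, define for a symmetric $D_p\times D_p$ matrix $\Delta$

$$
\begin{aligned}
N(\Delta)&=\Delta U+B,\\
K(\Delta)&=K_*+N(\Delta)W^T\Gamma^{-1},\\
M(\Delta)&=I-T-T^T-U^T\Delta U.
\end{aligned} \tag{10}
$$

Here $\Delta$ stands for the covariance reported in excess of $S_*$. It is called *feasible* if

$$
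\Delta\succeq N(\Delta)N(\Delta)^T. \tag{11}
$$

**Proposition 1 (Reduction).**

1. *If $\pi$ is conservative, then $\Delta=\bar S_\pi-S_*$ is feasible. If (11) holds with equality for this $\Delta$, then $\mu_\pi(d)=K(\Delta)d$ for all $d$.*

2. *Let $\Delta$ be feasible with $M(\Delta)\succ0$, and put $K=K(\Delta)$ and $S=S_*+\Delta$. Then $S-KK^T\succ0$. Let $\Pi$ be the orthogonal projector onto the nullspace of $\tilde Y-K\tilde G$, and let*

$$
P=J(S-KK^T)^{-1}J^T+\Pi,\qquad J=\tilde Z^\dagger\begin{bmatrix}K^T\\ S\end{bmatrix}. \tag{12}
$$

*Then $P\succ0$, and the prior $\mathcal N(0,P)$ generates the prediction posterior $\mathcal N(Kd,S)$. This prior is conservative, and it is tight exactly when (11) holds with equality.*

The proof is in Appendix B.

## 4 The Sharpest Conservative Prior

### 4.1 Existence and Construction

The numerical range of $T$ and the parabolic region are

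$$
\begin{aligned}
\mathcal F(T)&=\{\xi^*T\xi:\ \xi\in\mathbb C^\ell,\ |\xi|=1\},\\
\mathcal P&=\{z\in\mathbb C:\ \operatorname{Re}z+(\operatorname{Im}z)^2\le\tfrac14\}.
\end{aligned} \tag{13}
$$

**Proposition 2 (Sharpest Conservative Prior).** *The following are equivalent.*

- *(a) The simplified model has a conservative prior.*
- *(b) $\mathcal F(T)\subseteq\mathcal P$.*
- *(c) The recursion below has $M(\Delta_j)\succ0$ at every step:*

$$
\Delta_0=0,\qquad \Delta_{j+1}=B\,\big(I-T-T^T-U^T\Delta_jU\big)^{-1}B^T. \tag{14}
$$

*When these hold, $\Delta_j$ increases to a feasible limit $\Delta_\sharp$ with $M(\Delta_\sharp)\succ0$. The Gaussian prior (12) built from $\Delta_\sharp$ is tight and sharpest. In particular, every conservative prior satisfies*

$$
\bar S_\pi\succeq S_*+\Delta_\sharp,
$$

*and every conservative prior that attains this bound has posterior mean $K(\Delta_\sharp)d$.*

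The proof is in Appendix C.

The proposition shows that, among conservative priors, no trade between predictions is needed. The prior that reports the least variance for one prediction can be chosen to do so for all of them. It also shows that non-Gaussian priors offer no advantage: they cannot rescue a model for which Gaussian priors fail, and they cannot lower the average covariance when Gaussian priors succeed. The resulting calibration is ordinary Tikhonov regularization with the penalty $v^TP^{-1}v$.

If the rank condition of [14, Proposition 3] holds, every relation is also true in the reference model. Then $r=0$, so $T=0$ lies at the focus of the parabola and $\Delta_\sharp=0$. If there is a single relation, then $T$ is a real number and the criterion is $T\le1/4$. Solving (14) in this case gives

$$
\Delta_\sharp=\frac{4\,BB^T}{\big(1+\sqrt{1-4T}\big)^2}.
$$

The cost of conservativeness thus stays finite up to the threshold, beyond which no conservative prior exists.

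### 4.2 Several Predictions

The complex vectors in (13) have a direct meaning. A complex vector is a pair of real vectors, so the criterion examines two combinations of the predictions at a time.

**Proposition 3 (Pairs of Predictions).** *Let $D_p\ge2$. A conservative prior exists for $p$ if and only if one exists for $Ap$ for every $A\in\mathbb R^{2\times D_p}$ of rank two, where the prior may depend on $A$. The corresponding statement for nonzero $A\in\mathbb R^{1\times D_p}$ is false.*

The proof is in Appendix D. The counterexample, given in Appendix A.2, is a model that ignores a time lag. The lag appears as the imaginary part of $\mathcal F(T)$.

### 4.3 Summary

A change of prior can overcome a simplification exactly when $\mathcal F(T)\subseteq\mathcal P$. In that case $\Delta_\sharp$ is the least extra covariance that must be reported for using the simplified model in place of the reference model.

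## 5 Stronger Requirements

### 5.1 Conservativeness for Every Dataset

Definition 2 averages over the data. A modeller may instead want each individual posterior to be conservative in the sense of [14, Definition 4], that is,

$$
S_\pi(d)\succeq S_*+b_\pi(d)b_\pi(d)^T\quad\text{for all }d. \tag{15}
$$

**Proposition 4 (Every Dataset).** *A prior satisfying (15) exists if and only if both of the following hold.*

1. *$\mathcal F(T)\subseteq(-\infty,0]$. Equivalently, $T$ is symmetric and negative semidefinite.*
2. *$K_*w=0$ whenever $\tilde G^Tw=0$.*

The proof is in Appendix E.

The first condition replaces the parabolic region by the ray that runs from its focus along its axis. The second says that the optimal prediction makes no use of the part of the data that the simplified model cannot fit.

### 5.2 Conservativeness for Accurate Data

Now let the measurement error have covariance $\sigma^2I$ in both models, with $\Sigma_x$, $G$, $Y$ and $C$ fixed. Let the columns of $V_2$ be an orthonormal basis for the nullspace of $\tilde G$.

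**Proposition 5 (Critical Accuracy).** *There is a number $\sigma_c\in[0,\infty)$ such that, for $\sigma>0$, a conservative prior exists if and only if $\sigma\ge\sigma_c$. Moreover, $\sigma_c=0$ if and only if*

$$
Y=\tilde Y\tilde G^\dagger G+\tilde YV_2A\quad\text{for some matrix }A. \tag{16}
$$

The proof is in Appendix F.

Consider the data driven scheme of [14] with the filter that retains all nonzero singular directions of $\tilde G$. Its structural condition is the case $A=V_2^TC^\dagger$ of (16), and the sufficiency of (16) follows from the same argument as in [14]. Proposition 5 supplies the converse. Apart from the freedom in $A$, that structure is the only one under which a change of prior works for arbitrarily accurate data.

### 5.3 Summary

The criterion of Proposition 2 is an inequality, and it tolerates any sufficiently small discrepancy matrix. Each of the two stronger requirements can force exact algebraic identities on the model. In particular, if (16) fails, repeating the same measurements often enough makes every prior overconfident.

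## 6 Discussion and Conclusions

This paper has determined how far the prior alone can compensate for a linear simplification. The answer depends on the simplified model only through the relations that it imposes. Failure of the criterion is a proof that further work on the prior cannot succeed, so the model, the data or the error distributions must be changed. A proposed data filter $F$ can be tested in the same way, by applying Proposition 2 to the filtered data $Fd$.

As with the optimally compensated scheme of [14], evaluating the prior requires the matrices of the reference model. The result is therefore mainly a benchmark for methods that use less information. The comparison is also limited to second moments, and sharpness refers to the reported covariance. A conservative prior that reports more may have a more accurate mean.

Several questions remain.

- **Adjustable likelihoods.** If the assumed measurement error may exceed the true one, part 2 of Proposition 1 no longer applies as stated. It is not settled here whether Gaussian priors still suffice.
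- **Nonlinear simulators.** Identity (9) needs only the linear relations obeyed by the simulator, so it also yields a necessary condition for a nonlinear simplified model. A sufficient condition would have to take account of the nonlinear relations too.
- **Several reference models.** The reduction averages under one data distribution. It does not decide whether one prior can be conservative for two competing reference models.

## Appendix A Examples

### A.1 Groundwater Head Prediction

Consider the linearized aquifer of [14, Appendix A]. Let $h_0$ be the increment in the boundary head, and let $s_A$ and $s_B$ be the increments in the head differences across the two zones. The observed head is $g=h_0+s_A$ and the predicted head is $p=g+s_B$. The prior beliefs stated there give, in square metres and after rounding,

$$
x=\begin{bmatrix}h_0\\ s_A\\ s_B\end{bmatrix},\qquad
\Sigma_x=\begin{bmatrix}0.5625&0&0\\0&0.455&0.328\\0&0.328&0.455\end{bmatrix}.
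$$

The two zone model of [14] has no nonzero relations. Suppose instead that the zones are merged while the boundary head remains fixed, so that $C=(0,1,1)^T$. This imposes the single relation $p=2g$. Neither the rank condition nor the data driven structure of [14] then holds.

For a measurement error with standard deviation $\sigma$, rescaling the data and applying (7) gives $U^2=(1.0175+\sigma^2)/(4\sigma^4)$. Therefore

$$
T=U^2\operatorname{Cov}(p,\,p-2g\mid d)\approx\frac{0.3554-0.5625\,\sigma^2}{4\sigma^4}.
$$

A conservative prior exists exactly when $\sigma\ge\sigma_c\approx0.615$ m. For conservativeness on every dataset the threshold is about $0.795$ m. At the value $\sigma=0.1$ m used in [14], $T\approx874$, and every prior on the merged zone is overconfident. At $\sigma=0.7$ m the results are as follows.

| Scheme | Prior variance of $v$ | Reported variance | Mean squared error |
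|---|---|---|---|
| Reference model | not applicable | 0.928 | 0.928 |
| Naive prior $C^\dagger\Sigma_xC^{\dagger T}$ | 0.392 | 0.870 | 0.928 |
| Sharpest conservative prior | 0.445 | 0.933 | 0.933 |

### A.2 An Ignored Time Lag

Let $g\sim\mathcal N(0,\gamma I_2)$ contain the sine and cosine amplitudes of an annual head cycle, measured with unit error. At a second well the cycle arrives with a phase lag $\theta$, so its amplitudes are $p=O_\theta g+z$. Here $O_\theta$ is a rotation and $z\sim\mathcal N(0,\varepsilon I_2)$ is independent of $g$. Take $x=(g,p)$, and let the simplified model impose $p=g$.

Then $U=W=\sqrt{1+\gamma}\,I$, and

$$
K_*=\frac{\gamma}{1+\gamma}O_\theta,\qquad
S_*=\Big(\frac{\gamma}{1+\gamma}+\varepsilon\Big)I,\qquad
T=\big(\gamma+\varepsilon(1+\gamma)\big)I-\gamma O_\theta .
$$

This matrix is normal, so $\mathcal F(T)$ is the segment joining its eigenvalues $\alpha\pm i\beta$, where

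$$
\alpha=\gamma(1-\cos\theta)+\varepsilon(1+\gamma),\qquad \beta=\gamma\sin\theta .
$$

For any single nonzero combination $u^Tp$ there is one relation, and the discrepancy matrix is the number $\alpha$. Each combination therefore has a conservative prior exactly when $\alpha\le1/4$. The pair has one exactly when $\alpha+\beta^2\le1/4$.

Take $\gamma=25$, $\varepsilon=0.001$ and $\theta=0.12$, which is a lag of about one week. Then $\alpha\approx0.206$ and $\beta\approx2.99$. The head at any one time of year can be predicted conservatively with a suitable prior, but no prior does so for the whole cycle.

## Appendix B Proof of Proposition 1

**Identity (9).** The posterior is proportional to $e^{d^T\tilde Gv}e^{-|\tilde Gv|^2/2}\pi(dv)$. For $d$ in a cube, $e^{d^T\tilde Gv}$ is at most the sum of its values at the vertices. Definition 1 and dominated convergence then show that $\mu_\pi$ is continuously differentiable, with

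$$
\frac{\partial\mu_\pi}{\partial d}=\operatorname{Cov}_\pi(\tilde Yv,\tilde Gv\mid d).
$$

Multiplying on the right by $W$ and using $W^T\tilde G=U^T\tilde Y$ gives (9).

**Part 1.** Put $a=W^T\Gamma^{-1}d$. By (7), $a\sim\mathcal N(0,I)$ and $\operatorname{Cov}(d,a)=W$. Hence $d'=d-Wa$ is independent of $a$. By (9), the Jacobian of $b_\pi(d'+Wa)$ with respect to $a$ is $S_\pi(d)U-K_*W$. This is integrable because $\bar S_\pi$ is finite, and $b_\pi$ is square integrable by (5).

Gaussian integration by parts [19] states that $\mathbb E[f(a)a^T]=\mathbb E[\partial f/\partial a]$ for a continuously differentiable, square integrable $f$ with integrable Jacobian. Applying it conditionally on $d'$ gives

$$
\mathbb E[b_\pi a^T]=\bar S_\pi U-K_*W=\Delta U+B=N,
$$

where $N=N(\Delta)$. Together with (5), this yields

$$
\Delta\succeq\mathbb E[b_\pi b_\pi^T]=NN^T+\mathbb E\big[(b_\pi-Na)(b_\pi-Na)^T\big].
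$$

Thus $\Delta$ is feasible. If $\Delta=NN^T$, then $b_\pi=Na$ almost surely, and by continuity everywhere. This is the statement $\mu_\pi(d)=K(\Delta)d$.

**Part 2.** Write $N=N(\Delta)$. By (3) and (7), the predictor $Kd$ has mean squared error $S_*+NN^T$. The second form in (3) gives

$$
H:=S-KK^T=(\Delta-NN^T)+(Y-KG)\Sigma_x(Y-KG)^T\succeq0.
$$

To see that $H$ is nonsingular, suppose $Hu=0$ and put $w=K^Tu$. Both terms on the right are semidefinite, so

$$
u^T\Delta u=|N^Tu|^2,\qquad Y^Tu=G^Tw.
$$

Multiplying the second equation by $C^T$ shows that $(u,w)$ is a relation. Hence $u=Ue$ and $w=We$ for some $e$. The same equation gives $K_*^Tu=\Gamma^{-1}G\Sigma_xG^Tw=w-\Gamma^{-1}w$. By the definition of $K$,

$$
w=K^Tu=w-\Gamma^{-1}We+\Gamma^{-1}WN^Tu.
$$

Cancelling $w$ and multiplying by $W^T$ gives $N^Tu=e$. It follows that $u^T\Delta u=|e|^2$ and $e^TTe=u^T(N-\Delta U)e=0$. Hence $e^TM(\Delta)e=0$, which forces $e=0$ and $u=0$. Therefore $H\succ0$.

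Next, (7), (8) and (10) give $KW=K_*W+N=SU$. The vectors orthogonal to the column space of $\tilde Z$ are exactly the $(-w,u)$ with $(u,w)$ a relation. The columns of $\begin{bmatrix}K^T\\ S\end{bmatrix}$ therefore lie in that column space, and

$$
\tilde GJ=K^T,\qquad \tilde YJ=S.
$$

Put $L=\tilde Y-K\tilde G$. Then $LJ=H$ and $L\Pi=0$, so $LP=J^T$.

If $y^TPy=0$, then $J^Ty=0$ and $y=L^Ty'$ for some $y'$. This gives $Hy'=0$ and so $y=0$. Thus $P\succ0$.

The identity $LP\tilde G^T=K$ rearranges to $K=\tilde YP\tilde G^T(\tilde GP\tilde G^T+I)^{-1}$. Hence the posterior mean under $\mathcal N(0,P)$ is $Kd$. The posterior covariance is

$$
\tilde YP\tilde Y^T-K\tilde GP\tilde Y^T=LP\tilde Y^T=S.
$$

It exceeds the mean squared error by $\Delta-NN^T$, which proves the remaining claims. ∎

## Appendix C Proof of Proposition 2

**Step 1: (a) implies (b).** By Proposition 1 there is a feasible $\Delta$. Let $\xi\in\mathbb C^\ell$ be a unit vector, and put $t=\xi^*T\xi$ and $c=\xi^*U^T\Delta U\xi$. The number $c$ is real. By (11) and the Cauchy–Schwarz inequality,

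$$
c\ge|N(\Delta)^TU\xi|^2\ge|\xi^*U^TN(\Delta)\xi|^2=|c+t|^2 .
$$

The inequality $c\ge|c+t|^2$ implies

$$
\operatorname{Re}t+(\operatorname{Im}t)^2\le(c+\operatorname{Re}t)-(c+\operatorname{Re}t)^2\le\tfrac14 . \tag{17}
$$

**Step 2: a quadratic matrix equation.** Assume (b). We show that $X-XX^T=T$ has a real solution whose eigenvalues all have real part at most $1/2$. Let $\mathcal I$ be the set of $s\in[0,1)$ for which

$$
X-XX^T=sT \tag{18}
$$

has a real solution whose eigenvalues all have real part less than $1/2$. Taking $X=0$ shows that $0\in\mathcal I$.

*The set $\mathcal I$ is open in $[0,1)$.* With $X=D+sT$, equation (18) becomes $D-(D+sT)(D+sT)^T=0$, an equation in symmetric matrices $D$. Its derivative with respect to $D$ is

$$
Q\mapsto(\tfrac12I-X)Q+Q(\tfrac12I-X)^T .
$$

This map is invertible, because all eigenvalues of $\frac12I-X$ have positive real part. The implicit function theorem and continuity of eigenvalues give openness.

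*The set $\mathcal I$ is closed in $[0,1)$.* Solutions of (18) satisfy $\|X\|^2\le\|X\|+\|T\|$ in the spectral norm, so they are uniformly bounded. At a limit point $s<1$ of $\mathcal I$ there is therefore a solution whose eigenvalues have real part at most $1/2$. Suppose that $X^T\xi=\lambda\xi$ with $|\xi|=1$ and $\lambda=\frac12+i\omega$. For $t=\xi^*T\xi$, equation (18) gives

$$
st=\bar\lambda-|\lambda|^2=\tfrac14-\omega^2-i\omega .
$$

Then (b) yields

$$
\tfrac14=s\operatorname{Re}t+s^2(\operatorname{Im}t)^2\le s\big(\operatorname{Re}t+(\operatorname{Im}t)^2\big)\le\tfrac s4,
$$

which is a contradiction. Hence $s\in\mathcal I$.

It follows that $\mathcal I=[0,1)$. A convergent subsequence of solutions as $s\to1$ provides the required $X$.

**Step 3: a feasible matrix with $M\succ0$.** For this $X$, the matrix $I-X$ is invertible. Put

$$
N^\circ=B(I-X^T)^{-1},\qquad \Delta^\circ=N^\circ N^{\circ T}.
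$$

Since $T=X(I-X^T)$, we have $U^TN^\circ=X$. Therefore

$$
N(\Delta^\circ)=N^\circ X^T+N^\circ(I-X^T)=N^\circ ,
$$

so $\Delta^\circ$ is feasible. Also,

$$
M(\Delta^\circ)=I-T-T^T-XX^T=(I-X)(I-X)^T\succ0 .
$$

**Step 4: (b) implies (a), (c) and the final claims.** For symmetric $\Delta$ and $N=N(\Delta)$, direct multiplication gives

$$
\begin{bmatrix}\Delta&B\\B^T&M(\Delta)\end{bmatrix}
=\begin{bmatrix}I&0\\-U^T&I\end{bmatrix}
\begin{bmatrix}\Delta&N\\N^T&I\end{bmatrix}
\begin{bmatrix}I&-U\\0&I\end{bmatrix}. \tag{19}
$$

The matrix on the left is thus positive semidefinite exactly when $\Delta$ is feasible. Its rank is $\ell+\operatorname{rank}(\Delta-NN^T)$.

We claim that each $\Delta_j$ is defined and satisfies $\Delta_j\preceq\Delta$ for every feasible $\Delta$. This holds for $j=0$. If it holds for $j$, then $M(\Delta_j)\succeq M(\Delta^\circ)\succ0$, so $\Delta_{j+1}$ is defined. For feasible $\Delta$, the left side of (19) remains positive semidefinite when $M(\Delta)$ is replaced by the larger matrix $M(\Delta_j)$. Its Schur complement then gives $\Delta\succeq BM(\Delta_j)^{-1}B^T=\Delta_{j+1}$. This proves the claim and (c).

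The map $\Delta\mapsto BM(\Delta)^{-1}B^T$ preserves order on the set where $M(\Delta)\succ0$. Since $\Delta_1\succeq\Delta_0$, the sequence increases. It is bounded by $\Delta^\circ$, so it has a limit $\Delta_\sharp$, which lies below every feasible matrix and satisfies

$$
M(\Delta_\sharp)\succeq M(\Delta^\circ)\succ0,\qquad \Delta_\sharp=BM(\Delta_\sharp)^{-1}B^T .
$$

At $\Delta_\sharp$ the matrix (19) therefore has rank $\ell$, so (11) holds with equality. Part 2 of Proposition 1 gives a tight Gaussian prior with reported covariance $S_*+\Delta_\sharp$. This proves (a).

For any conservative $\pi$, part 1 of Proposition 1 shows that $\bar S_\pi-S_*$ is feasible, and hence is at least $\Delta_\sharp$. If it equals $\Delta_\sharp$, the same part gives $\mu_\pi(d)=K(\Delta_\sharp)d$.

**Step 5: (c) implies (b).** Under (c) the sequence $\Delta_j$ increases, for the reason given in Step 4. For a unit vector $\xi$, put $t=\xi^*T\xi$ and $c_j=\xi^*U^T\Delta_jU\xi$. Since $M(\Delta_j)\succ0$, we have $c_j<1-2\operatorname{Re}t$, so $c_j$ has a limit $c$. By (14),

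$$
\begin{bmatrix}\Delta_{j+1}&B\\B^T&M(\Delta_j)\end{bmatrix}\succeq0 .
$$

The Cauchy–Schwarz inequality for this form, applied to $(U\xi,0)$ and $(0,\xi)$, gives $|t|^2\le c_{j+1}(1-2\operatorname{Re}t-c_j)$. In the limit this is $c\ge|c+t|^2$, and (17) follows. ∎

## Appendix D Proof of Proposition 3

By (7) and (8), $\mathcal F(T)$ is the set of numbers

$$
u^*S_*u-u^*K_*w,
$$

where $(u,w)$ ranges over the complex solutions of (6) with $w^*\Gamma^{-1}w=1$.

Let $A$ have full row rank. The problem with predictions $Ap$ satisfies Assumption 1 and has the same $\Gamma$. Its optimal gain is $AK_*$ and its optimal covariance is $AS_*A^T$. Its relations are the pairs $(u',w)$ for which $(A^Tu',w)$ is a relation of the original problem. Its numerical range is therefore the part of $\mathcal F(T)$ obtained from those $u$ whose real and imaginary parts lie in the row space of $A$.

Every complex $u$ has this property for some $A$ of rank two. Hence $\mathcal F(T)$ is the union of the numerical ranges of all these two prediction problems, and the first statement follows from Proposition 2. Appendix A.2 proves the second. ∎

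## Appendix E Proof of Proposition 4

**Necessity.** Let $\pi$ satisfy (15). If $\tilde G^Tw=0$, the simplified posterior is the same for all datasets $d=sw$ with $s\in\mathbb R$. Then $b_\pi(sw)=\mu_\pi(0)-sK_*w$ is bounded in $s$ by (15), and so $K_*w=0$.

Condition 1 is obtained from a differential inequality, in the manner of Hodges and Lehmann [9]. Define $f(a)=U^Tb_\pi(Wa)$ for $a\in\mathbb R^\ell$. By (9) and (15),

$$
\frac{\partial f}{\partial a}-T=U^T\big(S_\pi(Wa)-S_*\big)U\succeq f(a)f(a)^T . \tag{20}
$$

Fix $a$ and a real unit vector $e$. The function $h(s)=e^Tf(a+se)$ then satisfies $h'\ge h^2+t$ on all of $\mathbb R$, where $t=e^TTe$.

This forces $h^2+t\le0$ everywhere. Suppose instead that $h(s_0)^2+t>0$. The function $-h(-s)$ satisfies the same inequality, so we may assume $h(s_0)\ge0$. Then $h$ increases on $[s_0,\infty)$, and

$$
s-s_0\le\int_{h(s_0)}^\infty\frac{dy}{y^2+t}<\infty\quad\text{for all }s>s_0,
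$$

which is impossible. It follows that $e^TTe\le0$ for all $e$, and that $|f|^2\le\|T\|$ everywhere.

By (20), the field $f(a)-Ta$ has a symmetric Jacobian, so its integral around any circle is zero. Take a circle of radius $R$ in the plane of orthonormal vectors $e_1$ and $e_2$. The integral of $f$ is $O(R)$. The integral of $Ta$ is the area of the disc multiplied by $e_2^TTe_1-e_1^TTe_2$. Letting $R\to\infty$ shows that $T$ is symmetric.

**Sufficiency.** If $Ue=0$, then $\tilde G^TWe=0$, and condition 2 gives $Be=-K_*We=0$. The symmetric matrix $T$ therefore vanishes on the nullspace of $U$. Hence $\Delta'=-U^{\dagger T}TU^\dagger$ is positive semidefinite and satisfies $U^T\Delta'U=-T$. Put

$$
N=\Delta'U+B,\qquad \Delta=\Delta'+NN^T .
$$

Then $U^TN=0$, so $N(\Delta)=N$. Thus $\Delta$ is feasible, and $M(\Delta)=I-T\succ0$. Proposition 1 gives $P\succ0$ whose prediction posterior is $\mathcal N(Kd,S_*+\Delta)$, with $K=K(\Delta)$.

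Because $U^TN=0$, the column space argument of Appendix B gives a matrix $J_0$ with $\tilde GJ_0=0$ and $\tilde YJ_0=N$. For a constant $\kappa$ to be chosen, let $\pi$ be the distribution of

$$
v=v_0+\kappa\,|\tilde Gv_0|\,J_0\zeta ,
$$

where $v_0\sim\mathcal N(0,P)$ and $\zeta\sim\mathcal N(0,I_\ell)$ are independent. The likelihood does not involve $\zeta$, so $\zeta$ remains independent and standard normal under the posterior. Therefore $\mu_\pi(d)=Kd$, and

$$
S_\pi(d)=S_*+\Delta+\kappa^2m(d)\,NN^T,
$$

where $m(d)$ is the posterior mean of $|\tilde Gv_0|^2$.

Let $d_1$ be the orthogonal projection of $d$ onto the column space of $\tilde G$. Jensen's inequality and $P\succ0$ give

$$
m(d)\ge\big|\tilde GP\tilde G^T(\tilde GP\tilde G^T+I)^{-1}d\big|^2\ge\lambda^2|d_1|^2
$$

for some $\lambda>0$ independent of $d$. Both $K$ and $K_*$ annihilate $d-d_1$. Hence $b_\pi(d)=Na$ with $a=W^T\Gamma^{-1}d_1$, and $|a|\le|d_1|$ by (7) and $\Gamma\succeq I$. It follows that $b_\pi b_\pi^T\preceq|d_1|^2NN^T$. Taking $\kappa=1/\lambda$ proves (15). ∎

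## Appendix F Proof of Proposition 5

At noise level $\sigma$, the predictor $Kd$ has mean squared error

$$
(Y-KG)\Sigma_x(Y-KG)^T+\sigma^2KK^T . \tag{21}
$$

By Proposition 2, whenever a conservative prior exists it can be taken to be $\mathcal N(0,P)$ with $P\succ0$.

**The threshold.** Suppose that $\mathcal N(0,P)$ is conservative at noise variance $\sigma^2$, and let $c\ge1$. At noise variance $c\sigma^2$, the prior $\mathcal N(0,cP)$ has the same gain and reports $c$ times the covariance. By (21), the error grows by at most the factor $c$. Thus this prior is conservative too.

Some noise level admits a conservative prior. Indeed, Assumption 1 allows $P$ to be chosen with $\tilde YP\tilde Y^T\succ Y\Sigma_xY^T$. As $\sigma\to\infty$ the gain is $O(\sigma^{-2})$, so the reported covariance tends to the first of these matrices and (21) tends to the second.

The set of admissible $\sigma$ is closed in $(0,\infty)$. After the data are rescaled, the relations are the pairs $(u,\sigma w)$ with $(u,w)$ satisfying (6). Applying Gram–Schmidt orthonormalization to a fixed basis makes $T$ continuous in $\sigma$, and $\mathcal P$ is closed. These three facts prove the existence of $\sigma_c$.

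**Necessity of (16).** Suppose $\sigma_c=0$, and let $(u,w)$ satisfy (6). For each $\sigma$, take a conservative prior $\mathcal N(0,P)$ and let $Q$ be its posterior covariance for $v$. Its gain is $K=\sigma^{-2}\tilde YQ\tilde G^T$. Hence $y=K^Tu$ lies in the column space of $\tilde G$, and the reported variance of $u^Tp$ is

$$
u^T\tilde YQ\tilde G^Tw=\sigma^2y^Tw .
$$

Comparison with (21) gives

$$
\big|\Sigma_x^{1/2}(Y^Tu-G^Ty)\big|^2\le\sigma^2\big(y^Tw-|y|^2\big)\le\tfrac14\sigma^2|w|^2 .
$$

Let $\sigma\to0$. The column space of $G^T\tilde G$ is closed, so $Y^Tu=G^Ty_0$ for some $y_0$ in the column space of $\tilde G$. Multiplying by $C^T$ gives $\tilde Y^Tu=\tilde G^Ty_0$, and therefore $y_0=\tilde G^{\dagger T}\tilde Y^Tu$. Thus

$$
u^T(Y-\tilde Y\tilde G^\dagger G)=0 .
$$

A vector $u$ belongs to a relation exactly when $u^T\tilde YV_2=0$. The columns of $Y-\tilde Y\tilde G^\dagger G$ therefore lie in the column space of $\tilde YV_2$, which is (16).

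**Sufficiency of (16).** As in the data driven scheme of [14], take a flat prior on the row space of $\tilde G$. Independently, give $V_2^Tv$ the prior $\mathcal N(0,A\Sigma_xA^T)$. This measure satisfies Definition 1 at every noise level. The posterior mean is $Kd$ with $K=\tilde Y\tilde G^\dagger$, and the posterior covariance is

$$
\tilde YV_2A\Sigma_xA^TV_2^T\tilde Y^T+\sigma^2KK^T .
$$

By (16) this equals (21), so the prior is conservative for every $\sigma>0$. ∎
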